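# Shape and Fraction in a Copula Quadrant: Exact Rates of Asymptotic Independence and a Clayton–Plackett Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

The copula quadrant similarity of Davidow and Matteson averages two estimators of a survival Clayton parameter. One uses the shape of the sample above a quantile level $q$, and the other uses the fraction of points found there. Davidow and Matteson proved that the two are asymptotically independent when the model is correct, the margins are known and $q$ is fixed. We show that in this setting the dependence has exact order $n^{-1/2}$, and we find the constant. When the margins are replaced by ranks, asymptotic independence fails, at each fixed $q$, for all but finitely many parameter values. Ranking the points a second time inside the quadrant restores it, even if $q\to1$ with $n(1-q)\to\infty$. For the estimator based on Kendall's tau we again obtain the exact rate. Finally we drop the model and consider real-analytic copulas with positive density and the usual boundary continuity of first derivatives. In this class, the values of the within-quadrant empirical copula are asymptotically independent of the quadrant count at every pair of rank thresholds if and only if the copula is survival Clayton or Plackett.

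## 1 Introduction

Two anomaly detectors can be compared by looking at the observations that both score highly. Davidow and Matteson (2021) summarize these observations in two ways. The estimator $\hat\theta_{\rm shape}$ fits a conditional survival Clayton density to their positions, and $\hat\theta_{\rm frac}$ matches their number. The theorem that supports averaging the two says that they are asymptotically independent.

That theorem assumes a sample drawn from the copula itself. Anomaly scores have unknown margins, so in practice both estimators are computed from ranks, and the quadrant is random. We ask how fast independence sets in, whether it survives ranking, and for which copulas it can hold.

**Related Methods.** The Clayton (1978) family is singled out by its invariance under truncation (Juri and Wüthrich, 2002; Oakes, 2005). Invariance under restricted sets of truncations was studied by Charpentier and Juri (2006) and Durante and Jaworski (2012). Measuring rank association inside a quadrant is an established idea (Manatunga and Oakes, 1996; Charpentier, 2003). Derumigny and Fermanian (2020) prove weak convergence of the empirical copula of the observations that fall in a set of positive probability.

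The effect of ranks on likelihood estimation is described by Genest, Ghoudi and Rivest (1995). For counts cut at empirical quantiles, see Borkowf et al. (1997), Segers (2012) and, in the tail, Einmahl, Krajina and Segers (2012). Our first-order expansions follow these works. What we add concerns the dependence between shape and count, for which the closest result we know is the theorem of Davidow and Matteson.

**Our Approach.** We condition on the count and on the empirical thresholds. The points in the quadrant are then an independent sample from a truncated law, and the question becomes how that law moves with the thresholds. The contributions are:

(i) the exact rate and constant in the theorem of Davidow and Matteson, which confirms for all large $n$ their conjecture that the estimators are not exactly independent;

(ii) a proof that, in the same model, the rank versions are asymptotically dependent for all but finitely many parameter values at each fixed $q$;

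(iii) asymptotic independence in that model with unknown margins and with fixed or intermediate thresholds, after a second ranking;

(iv) a classification of the regular copulas, as defined below, for which the second ranking gives independence at all pairs of thresholds.

All proofs are in the Appendix.

## 2 Copula Definitions

Let the scores $(Y_1,Y_2)$ have continuous margins $F_1,F_2$. We reflect them, setting $U=1-F_1(Y_1)$ and $V=1-F_2(Y_2)$. The upper $q$-quadrant then becomes $Q=[0,t]^2$ with $t=1-q$. Write $C$ for the distribution function of $(U,V)$, $C_1,C_2$ for its partial derivatives and $c$ for its density.

We call $C$ **regular** if it is real-analytic with $c>0$ on $(0,1)^2$, $C_1$ is continuous on $(0,1)\times[0,1]$, and $C_2$ is continuous on $[0,1]\times(0,1)$. The continuity requirement is that of Segers (2012). The nondegenerate Gaussian, Student, Frank and Gumbel copulas are regular, as are the two families below.

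### 2.1 Copula Families

The scores are survival Clayton when $C$ equals
$$C_\theta(u,v)=(u^{-\theta}+v^{-\theta}-1)^{-1/\theta},\qquad \theta\ge0, \tag{1}$$
where $\theta=0$ means independence. The log odds ratio of a copula is
$$\omega(s,t)=\log\frac{C\,(1-s-t+C)}{(s-C)(t-C)},\qquad C=C(s,t). \tag{2}$$
The Plackett (1965) copulas are those for which $\omega$ is constant. Reflection leaves them unchanged.

### 2.2 Truncated Copulas

The copula $K_{s,t}$ of $(U,V)$ given $U\le s,V\le t$ is determined by
$$K_{s,t}\left(\frac{C(u,t)}{C(s,t)},\frac{C(s,v)}{C(s,t)}\right)=\frac{C(u,v)}{C(s,t)},\qquad u\le s,\ v\le t. \tag{3}$$
Substituting (1) shows that if $C=C_\theta$, then $K_{s,t}=C_\theta$ for all $s,t$.

For the Clayton copula put $z=t^\theta$. We will use
$$\begin{aligned}
p&=C_\theta(t,t)=t(2-z)^{-1/\theta},\qquad a=C_1(t,t)=(2-z)^{-1-1/\theta},\\
\dot p&=\partial_\theta p=\frac{p}{\theta^2}\Big\{\log(2-z)+\frac{z\log z}{2-z}\Big\},\\
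\sigma_N^2&=p(1-2a)^2+2(t-p)a^2-(p-2at)^2 .
\end{aligned}\tag{4}$$
Strict convexity of $x\log x$ gives $\dot p>0$.

## 3 Methodology

Take an i.i.d. sample of size $n$, and let $\hat U_i,\hat V_i$ be the ranks of $U_i,V_i$ divided by $n+1$. Put
$$\mathcal Q=\{i:(\hat U_i,\hat V_i)\in Q\},\qquad N=|\mathcal Q|,\qquad \ell_\theta=\log\{c_\theta/C_\theta(t,t)\}.$$
Following Davidow and Matteson, we bound the parameter by a constant $\theta_M$. Their estimators are
$$\hat\theta_{\rm shape}=\operatorname*{argmax}_{0\le\theta\le\theta_M}\sum_{i\in\mathcal Q}\ell_\theta(\hat U_i,\hat V_i),\qquad
\hat\theta_{\rm frac}=\operatorname*{argmin}_{0\le\theta\le\theta_M}\big|C_\theta(t,t)-N/n\big|,$$
where the smallest optimizer is taken. A superscript $\circ$ marks the versions with known margins, which use $(U_i,V_i)$ throughout. Their theorem concerns these versions.

### 3.1 Ranking Inside the Quadrant

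The law of the points in the quadrant has copula $C_\theta$. We may therefore rank these $N$ points among themselves and apply any rank estimator of the Clayton parameter. Let $T_m$ be a permutation-symmetric rank statistic of $m$ pairs such that, for i.i.d. samples from the true copula $C_{\theta_0}$,
$$\sqrt m\,(T_m-\theta_0)\Rightarrow \mathcal N(0,\sigma^2),\qquad \sigma>0. \tag{5}$$
Define $\hat\theta_{\rm re}$ as $T_N$ applied to the points in $\mathcal Q$, with $T_0=T_1=0$.

One choice is the pseudo-likelihood estimator of Genest, Ghoudi and Rivest (1995). Another is the **Kendall estimator** $2\tau_m/(1-\tau_m)$, clipped to $[0,\theta_M]$, where $\tau_m$ is the sample Kendall's tau.

### 3.2 Shape Without a Model

For a general copula we allow two thresholds. Then $Q=[0,s]\times[0,t]$ and $p=C(s,t)$, with $\mathcal Q$ and $N$ defined as before. Let $R_i,R_i'$ be the ranks of the two coordinates within $\mathcal Q$. These ranks are recorded by the empirical copula
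$$\hat K(x,y)=N^{-1}\,\#\{i\in\mathcal Q:R_i\le Nx,\ R_i'\le Ny\}.$$

## 4 Main Results

We measure the dependence between two statistics by
$$\Delta(X,Y)=\sup_{x,y}\big|P(X\le x,Y\le y)-P(X\le x)P(Y\le y)\big|.$$
In Theorems 1–3, $C=C_{\theta_0}$ with $0<\theta_0<\theta_M$, the quadrant is square, and (4) is evaluated at $\theta_0$. The theorem of Davidow and Matteson says that $\Delta(\hat\theta^\circ_{\rm shape},\hat\theta^\circ_{\rm frac})\to0$.

**Theorem 1 (known margins).** *For fixed $t\in(0,1)$,*
$$\Delta(\hat\theta^\circ_{\rm shape},\hat\theta^\circ_{\rm frac})\sim\frac1{4\pi\sqrt e}\sqrt{\frac{1-p}{np}} .$$
*In particular, the two estimators are dependent for all sufficiently large $n$.*

**Theorem 2 (one ranking).** *For fixed $t\in(0,1)$, the vector $\sqrt n(\hat\theta_{\rm shape}-\theta_0,\hat\theta_{\rm frac}-\theta_0)$ has a centered normal limit. The covariance of its components is a positive multiple of $\Gamma(\theta_0,t)$, given in (11). The function $\Gamma(\cdot,t)$ is real-analytic on $(0,\infty)$, is positive for all large $\theta$, and satisfies*
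$$\Gamma(\theta,t)=-2\theta\,t^3(1-t)\log^2t+o(\theta)\qquad(\theta\downarrow0).$$
*Its zero set is therefore finite and nonempty. The estimators are asymptotically independent exactly when $\theta_0$ belongs to that set.*

**Theorem 3 (two rankings).** *Let $t=t_n\to t_0\in[0,1)$ with $nt\to\infty$. Under (5),*
$$\left(\frac{\sqrt{np}}{\sigma}(\hat\theta_{\rm re}-\theta_0),\ \frac{\sqrt n\,\dot p}{\sigma_N}(\hat\theta_{\rm frac}-\theta_0)\right)$$
*converges in law to a pair of independent standard normal variables. For the Kendall estimator,*
$$\Delta(\hat\theta_{\rm re},\hat\theta_{\rm frac})\sim\frac1{4\pi\sqrt e}\,\frac{\sigma_N}{p\sqrt n}\asymp\frac1{\sqrt{n(1-q)}} .$$

For the last theorem, put $B_1=1\{U\le s\}$ and $B_2=1\{V\le t\}$. Let $\Sigma$ be their covariance matrix, and set $p_{ij}=P(B_1=i,B_2=j)$ and $H=\sum_{i,j}1/p_{ij}$. Gradients are taken in $(s,t)$.

**Theorem 4 (characterization).** *Let $C$ be regular.*

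*(a) Fix $s,t\in(0,1)$. Any finite set of the variables $\sqrt n\{\hat K(x,y)-K_{s,t}(x,y)\}$, $0<x,y<1$, has a centered normal limit jointly with $\sqrt n(N/n-p)$. The limiting covariance between the variable at $(x,y)$ and the count is*
$$H^{-1}\,\{\nabla K_{s,t}(x,y)\}^{\top}\,\Sigma\,\nabla\omega(s,t). \tag{6}$$

*(b) The limiting shape variables are independent of the limiting count for every $(s,t)\in(0,1)^2$ if and only if $C$ is a Clayton copula with $\theta\ge0$ or a Plackett copula.*

## 5 Discussion

Theorem 3 gives a basis for combining shape and fraction when the margins are unknown. The asymptotic variances, multiplied by $n$, are $V_{\rm re}=\sigma^2/p$ and $V_{\rm frac}=\sigma_N^2/\dot p^2$. The weighted average with least asymptotic variance thus gives $\hat\theta_{\rm re}$ the weight $V_{\rm frac}/(V_{\rm re}+V_{\rm frac})$. We make no claim that $\hat\theta_{\rm re}$ has smaller variance than $\hat\theta_{\rm shape}$.

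**Comparison with known margins.** When the thresholds are not random, the count only fixes the size of the sample in the quadrant. Its effect on the shape is of second order, and Theorem 1 measures it. With ranks, the error in the margins enters both estimators at first order.

**Comparison with truncation invariance.** The classical characterization of the Clayton family says when the first gradient in (6) vanishes identically. Independence needs only that the two gradients be orthogonal with respect to $\Sigma$. The second gradient vanishes for the Plackett family, and Theorem 4 shows that there is no further regular solution. Its proof uses analyticity and all rectangular quadrants. We do not classify the copulas for which independence holds on squares alone.

# Appendix

## A Preliminaries

Write $\mathbb G_nf=n^{-1/2}\sum_i\{f(U_i,V_i)-Ef\}$, and let $\Phi$ be the standard normal distribution function. We use three published facts.

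* **(F1)** For $f\in L^2(C)$, the class $\{f1_{[0,u]\times[0,v]}\}$ is Donsker. A bivariate empirical distribution function based on $m$ points has expected uniform error at most a universal constant times $m^{-1/2}$ (van der Vaart and Wellner, 1996).
* **(F2)** Both $\max_iU_i/\hat U_i$ and $\max_i\sqrt n|\hat U_i-U_i|U_i^{-1/4}$ are $O_P(1)$ (Shorack and Wellner, 1986).
* **(F3)** Let $W_m$ be a centered U-statistic of degree two whose kernel has a finite third moment and whose first projection is nonlattice. Let $\sigma^2$ be the limiting variance of $\sqrt mW_m$. Then there is a polynomial $P_1$ such that, uniformly in $x$,
$$P(\sqrt mW_m/\sigma\le x)=\Phi(x)+m^{-1/2}P_1(x)\Phi'(x)+o(m^{-1/2}) \tag{7}$$
(Jing and Wang, 2003; see also Bickel, Götze and van Zwet, 1986).

### A.1 The Random Quadrant

Put $k=\lfloor(n+1)s\rfloor$ and $l=\lfloor(n+1)t\rfloor$. Let $\hat s=U_{(k+1)}$ and $\hat t=V_{(l+1)}$, where an order statistic beyond the sample size is read as $1$. Then $\mathcal Q=\{i:U_i<\hat s,V_i<\hat t\}$. The next lemma is an elementary analogue of the stopping-set property of Poisson processes (Zuyev, 1999).

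**Lemma 1.** *Given $(\mathcal Q,\hat s,\hat t)$, the points indexed by $\mathcal Q$ are i.i.d. from $C$ conditioned on $[0,\hat s)\times[0,\hat t)$. If $C=C_{\theta_0}$, then given $N=m$ their ranks among themselves have the law of the ranks of an $m$-sample from $C_{\theta_0}$.*

**Proof.** Fix an index set $A$ of size $m\le\min(k,l)$. Let $s_A$ be the $(k+1-m)$th smallest of the $U_j$ with $j\notin A$, and define $t_A$ likewise. Up to a null set, $\mathcal Q=A$ holds exactly when $[0,s_A)\times[0,t_A)$ contains every point indexed by $A$ and no other point. Indeed, either statement forces $(s_A,t_A)=(\hat s,\hat t)$.

The rectangle depends only on the points outside $A$. Given those points, the event restricts each point of $A$ separately to the rectangle. This proves the first claim. The second follows because $K_{\hat s,\hat t}=C_{\theta_0}$. ∎

**Lemma 2.** *Suppose that either $C$ is regular and $(s,t)$ is fixed, or $C=C_{\theta_0}$ and $s=t$ is as in Theorem 3. Put $\phi=B_1B_2-C_1(s,t)B_1-C_2(s,t)B_2$. Then, up to errors $o_P(\sqrt t)$,*
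$$\sqrt n(\hat s-s)=-\mathbb G_nB_1,\qquad \sqrt n(\hat t-t)=-\mathbb G_nB_2,\qquad \frac{N-np}{\sqrt n}=\mathbb G_n\phi. \tag{8}$$
*In the second case, $\sigma_N^2\asymp p\asymp t$, $E(N-np)^2=O(nt)$, and $(N-np)/(\sigma_N\sqrt n)\Rightarrow\mathcal N(0,1)$.*

**Proof.** The moments of uniform order statistics show that $\hat s-s$ and $\hat t-t$ are $O_P(\sqrt{t/n})$. For fixed $M$, the strips $|u-s|\le M\sqrt{t/n}$ and $|v-t|\le M\sqrt{t/n}$ contain $O(\sqrt{nt})$ points on average. Condition on their number and apply the second part of (F1). It follows that moving the thresholds within the strips changes the centered joint and marginal counts by $O_P((nt)^{1/4})$, uniformly.

A first-order expansion of $C$ now gives (8). The expansion remains valid as $t\to0$ in the Clayton case, because
$$C_1(tx,ty)=\{1+(x/y)^{\theta_0}-(tx)^{\theta_0}\}^{-1-1/\theta_0}$$
is continuous at $(x,y)=(1,1)$ uniformly in $t$.

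In the Clayton case $\operatorname{Var}\phi=\sigma_N^2$. The ratios $p/t$ and $\sigma_N^2/t$ have positive limits. This follows from (4) if $t_0=0$, and from the fact that $\phi$ is nonconstant if $t_0>0$. Since $\phi$ is bounded, Lindeberg's theorem applies. Finally,
$$|N-N^\circ|\le|\#\{i:U_i\le t\}-k|+|\#\{i:V_i\le t\}-k|,$$
so binomial variances give the second-moment bound. ∎

### A.2 The Conditional Likelihood

Put $L=1+|\log u|+|\log v|$ and $\Lambda(\theta)=\log(u^{-\theta}+v^{-\theta}-1)$. Then
$$\log c_\theta=\log(1+\theta)-(1+\theta)\log(uv)-(2+1/\theta)\Lambda(\theta).$$
Since $e^\Lambda\ge\max(u^{-\theta},v^{-\theta})$, we have $|\Lambda^{(j)}|\lesssim L^j$ for $j\ge1$. Also $\Lambda(\theta)/\theta=\int_0^1\Lambda'(\theta y)\,dy$ and $C_\theta\le\min(u,v)$. Hence
$$\sup_{0\le\theta\le\theta_M}|\partial_\theta^j\ell_\theta|\lesssim L^{j+1}\quad(j\ge0),\qquad c_\theta\le\frac{1+\theta}{\max(u,v)}. \tag{9}$$

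Dots denote derivatives in $\theta$ at the true value. With $r=(C_\theta(u,v)/u)^\theta$, differentiation gives
$$J:=u\,\partial_u\dot\ell=2r-1+(1+2\theta)\,r^2\{(u/v)^\theta\log(v/u)+u^\theta\log u\}. \tag{10}$$
Because $r\le\min\{1,(v/u)^\theta\}$, the function $J$ is bounded for each $\theta>0$, and $|J|\lesssim L$ uniformly for $\theta\le1$. Moreover $J\to-1$ as $v\to0$. Thus $\dot\ell$ is a nonconstant analytic function and has a continuous distribution.

The conditional laws on $Q$ have distinct copulas for distinct $\theta$. Therefore $\int_Q\ell_\theta\,dC$ has its unique maximum at $\theta_0$. The bounds (9) permit differentiation under the integral sign, which gives
$$\int_Q\dot\ell\,dC=0,\qquad -\int_Q\ddot\ell\,dC=\int_Q\dot\ell^{\,2}\,dC=:pI>0 .$$

## B Asymptotic Independence and Its Rate

**Lemma 3.** *Let $N_n$ be counts, let $\bar m\to\infty$, and put $D=N_n/\bar m-1$. Suppose that $d\asymp\bar m^{-1/2}$ and that $Z=D/d$ is bounded in $L^2$ and asymptotically standard normal. Suppose that, given $N_n=m$, a statistic $W$ has the law of $W_m$, where the sequence $(W_m)$ does not depend on $n$ and satisfies (7). Then, uniformly in $x,y$,*
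$$\operatorname{Cov}\big(1\{\sqrt{\bar m}\,W/\sigma\le x\},1\{Z\le y\}\big)=-\tfrac d2\,x\Phi'(x)\Phi'(y)+o(d).$$
*Consequently $\Delta(W,N_n)\sim d/(4\pi\sqrt e)$.*

**Proof.** On $|D|\le1/2$, evaluate (7) at $x\sqrt{1+D}$ and expand in $D$. Uniformly in $x$,
$$P(\sqrt{\bar m}\,W/\sigma\le x\mid N_n)=\Phi(x)+\bar m^{-1/2}P_1(x)\Phi'(x)+\tfrac12x\Phi'(x)D+O(D^2)+o(d).$$
On $|D|>1/2$ the same formula holds trivially. The first two terms are not random, and $ED^2=O(d^2)$. By uniform integrability, $\operatorname{Cov}(Z,1\{Z\le y\})\to-\Phi'(y)$ uniformly in $y$. This proves the expansion. The maximum of $|x\Phi'(x)\Phi'(y)|$ is $1/(2\pi\sqrt e)$, attained at $(\pm1,0)$. ∎

The conclusion about $\Delta$ persists if $W$ and $D$ are replaced by nondecreasing functions of them that are strictly increasing in a fixed neighborhood of $0$. Such maps can only remove events from the supremum, and for large $n$ they keep those with $(x,y)=(\pm1,0)$. This covers the fraction estimator and the clipping in the Kendall estimator.

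**Proof of Theorem 1.** Given $N^\circ=m$, the estimator $\hat\theta^\circ_{\rm shape}$ is the maximum likelihood estimator $\tilde\theta_m$ from $m$ independent points with the conditional law on $Q$. We show that $\tilde\theta_m-\theta_0$ satisfies (7). In this argument, expectations refer to the conditional law and bars denote sample means.

Bound a supremum over $\theta$ by the absolute value at $0$ plus the integral of the absolute derivative. By (9) and the moment inequality for independent sums, the centered means of $\partial_\theta^j\ell_\theta$, $j\le4$, have suprema of order $m^{-1/2}$ in $L^{20}$. Outside an event of probability $O(1/m)$, these suprema are therefore at most $m^{-0.45}$.

Off that event, $\tilde\theta_m$ tends to $\theta_0$, solves the likelihood equation, and lies within $O(m^{-0.45})$ of $\theta_0$. A second-order expansion of the likelihood equation gives
$$\tilde\theta_m-\theta_0=\bar f+\bar f\,\bar g+O(m^{-1.35}),\qquad
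f=\frac{\dot\ell}{I},\quad g=\frac{\ddot\ell+I}{I}+\frac{E(\partial_\theta^3\ell)}{2I}\,f .$$
Both $f$ and $g$ are centered and have all moments. Separate the diagonal terms of $\bar f\bar g$. Outside another event of probability $O(1/m)$,
$$\tilde\theta_m-\theta_0=\Big[\bar f+\frac1{m(m-1)}\sum_{i\ne j}f_ig_j\Big]+\frac{E(fg)}m+O(m^{-1.35}).$$

The bracket is a U-statistic whose projection is proportional to $\dot\ell$, so (F3) applies. The deterministic shift only changes $P_1$. The remainder and the exceptional events contribute $o(m^{-1/2})$. Thus (7) holds.

Since $N^\circ$ is binomial, Lemma 3 applies with $\bar m=np$ and $d=\sqrt{(1-p)/(np)}$. ∎

**Proof of Theorem 3.** By Lemma 1, the law of $\hat\theta_{\rm re}$ given $N=m$ is that of $T_m$ under $C_{\theta_0}$. Also $np\to\infty$ and $N/(np)\to1$ in probability. Hence (5) gives
$$P\{\sqrt{np}\,(\hat\theta_{\rm re}-\theta_0)/\sigma\le x\mid N\}\to\Phi(x)\quad\text{in probability}.$$

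By (4), the maps $\theta\mapsto C_\theta(t,t)/t$ converge in $C^1$ near $\theta_0$ to a map with positive derivative. Lemma 2 and the mean value theorem then give the normal limit of $\hat\theta_{\rm frac}$. As $\hat\theta_{\rm frac}$ is a function of $N$, the joint limit follows.

Kendall's $\tau_m$ is a U-statistic with bounded kernel and mean $\theta_0/(\theta_0+2)$. Up to a constant, its projection is $4C_{\theta_0}(u,v)-2u-2v$. This function is analytic and nonconstant, so its law is nonlattice. Apply (F3) and then Lemma 3, with $\bar m=np$ and $d=\sigma_N/(p\sqrt n)$. ∎

## C Correlation between $\hat\theta_{\rm frac}$ and $\hat\theta_{\rm shape}$ under Ranking

**Proof of Theorem 2.**

*Step 1: the normal limit.* The empirical law of $(\hat U_i,\hat V_i)$ converges weakly to $C$ almost surely. Its margins are uniform on a grid, so every power of $L$ has bounded empirical mean. By (9), for $j\le2$ and uniformly in $\theta$,
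$$\frac1n\sum_{i\in\mathcal Q}\partial_\theta^j\ell_\theta(\hat U_i,\hat V_i)\to\int_Q\partial_\theta^j\ell_\theta\,dC .$$
Thus $\hat\theta_{\rm shape}$ is consistent, and
$$\{pI+o_P(1)\}\sqrt n(\hat\theta_{\rm shape}-\theta_0)=n^{-1/2}\sum_{i\in\mathcal Q}\dot\ell(\hat U_i,\hat V_i)+o_P(1).$$

First replace the summands by $\dot\ell(U_i,V_i)$. The integral of $\dot\ell$ over $[0,u]\times[0,v]$ is $\partial_\theta C_\theta(u,v)-C(u,v)\dot p/p$. It vanishes at $(t,t)$, where both of its partial derivatives equal
$$\mu=\dot a-a\dot p/p=\frac{az\log t}{2-z}.$$
By (F1) and (8), the resulting sum is $\mathbb G_n(\dot\ell1_Q-\mu B_1-\mu B_2)+o_P(1)$.

Next consider $\sqrt n\{\dot\ell(\hat U_i,\hat V_i)-\dot\ell(U_i,V_i)\}$. By the mean value theorem, boundedness of $J$ and (F2), it is bounded by $O_P(1)(U_i^{-3/4}+V_i^{-3/4})$, uniformly in $i$. This envelope is integrable. The points with $\min(U_i,V_i)<\varepsilon$ therefore contribute a negligible amount to the average as $\varepsilon\to0$.

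On the remaining region the derivatives of $\dot\ell$ are uniformly continuous. Asymptotic equicontinuity of the marginal empirical processes and the law of large numbers show that the first coordinate contributes
$$\int_Qu^{-1}J(u,v)\,\mathbb G_n1\{U\le u\}\,dC(u,v)+o_P(1).$$
The second coordinate is symmetric. Altogether,
$$\sqrt n(\hat\theta_{\rm shape}-\theta_0)=\frac{\mathbb G_n\{\dot\ell1_Q+w(U)+w(V)\}}{pI}+o_P(1),$$
where
$$w(x)=\int_Q1\{x\le u\}\,u^{-1}J(u,v)\,dC(u,v)-\mu1\{x\le t\}.$$
Here $|w(x)|\lesssim1+|\log x|$, so $w(U)$ is square integrable. By (8), $\sqrt n(\hat\theta_{\rm frac}-\theta_0)=\mathbb G_n\phi/\dot p+o_P(1)$. Joint normality follows.

*Step 2: the covariance.* The function $\phi$ is constant on $Q$, so it is uncorrelated with $\dot\ell1_Q$. For $u\le t$ we have $\operatorname{Cov}(1\{U\le u\},\phi)=u\,h(u)$, where
$$h(u)=(1-a)\,C_\theta(u,t)/u-(a+p-2at).$$
The limiting covariance is therefore $\Gamma/(pI\dot p)$, with
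$$\Gamma(\theta,t)=2\int_QJ(u,v)\,h(u)\,dC_\theta(u,v)-2\mu\,t\,h(t). \tag{11}$$

*Step 3: small $\theta$.* Write
$$\frac\Gamma2=h(t)\Big\{\int_QJ\,dC_\theta-\mu t\Big\}+(1-a)\int_QJ\,\Big\{\frac{C_\theta(u,t)}u-\frac pt\Big\}\,dC_\theta .$$
As $\theta\to0$, we have $h(t)=O(\theta)$, $a\to t$, $\mu\to t\log t$, $c_\theta\to1$ and $J\to1+\log v$. By (9) and dominated convergence, the first brace tends to $0$.

The second brace divided by $\theta$ tends to $t\log t\,\log(u/t)$. Since $u\partial_u\log\{C_\theta(u,t)/u\}=r-1\in[1-t^{-\theta},0]$, that brace lies between $0$ and $(t^{-\theta}-1)\log(t/u)$. Dominated convergence gives
$$\frac{\Gamma}{2\theta}\to(1-t)\,t\log t\int_0^t(1+\log v)\,dv\int_0^t\log(u/t)\,du=-t^3(1-t)\log^2t .$$

*Step 4: analyticity and large $\theta$.* Put $\delta=1/\theta$, $x=(u/t)^\theta$, $y=(v/t)^\theta$ and $S=x+y-zxy$. For $(x,y)\in(0,1)^2$,
$$dC_\theta=t\delta(1+\delta)(xy)^\delta S^{-2-\delta}\,dx\,dy,\qquad \frac{C_\theta(u,t)}u=(1+x-zx)^{-\delta},$$
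$$J=\frac{2y}S-1+(2+\delta)\frac{xy}{S^2}\{\log(y/x)+zy\log(zx)\}.$$
For complex $\theta$ near a positive number, $|z|<1$, so $\max(x,y)\le\operatorname{Re}S\le|S|\le3\max(x,y)$. The integrand in (11) is then holomorphic in $\theta$ and bounded by a multiple of $\max(x,y)^{\varepsilon-2}$ for some $\varepsilon>0$. This bound is integrable, so $\Gamma(\cdot,t)$ is analytic.

Now let $\theta\to\infty$. Setting $z=0$ in the three displayed expressions and dropping $\mu$ changes $\Gamma$ by $O(\theta t^\theta)$. At $z=0$ the measure is symmetric, and $J$ becomes
$$J_0=\frac{y-x}{x+y}+(2+\delta)\frac{xy}{(x+y)^2}\log\frac yx,$$
which is antisymmetric. The constant part of $h$ therefore drops out, leaving
$$\Gamma=2(1-a)t\delta(1+\delta)\iint_{x<y}J_0\,\{(1+x)^{-\delta}-(1+y)^{-\delta}\}\frac{(xy)^\delta\,dx\,dy}{(x+y)^{2+\delta}}+O(\theta t^\theta).$$
The integrand is positive. On $[1/4,1/2]\times[3/4,1]$ it is at least a constant times $\delta$. Since $a\to1/2$, the main term is at least a constant times $\theta^{-2}$, and it dominates the error.

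The zeros of $\Gamma(\cdot,t)$ thus lie in a compact subset of $(0,\infty)$. They are finitely many by analyticity, and there is at least one because the sign changes. ∎

## D The Characterization

**Proof of Theorem 4(a).** Define $u,v$ by $C(u,t)=xp$ and $C(s,v)=yp$. Let $\hat u,\hat v$ be the order statistics of ranks $\lfloor Nx\rfloor,\lfloor Ny\rfloor$ within $\mathcal Q$. They are consistent for $u,v$. If $F_n$ is the empirical distribution function of the $(U_i,V_i)$, then up to $O(1/n)$,
$$F_n(\hat u,\hat t)=xF_n(\hat s,\hat t),\qquad F_n(\hat s,\hat v)=yF_n(\hat s,\hat t),\qquad F_n(\hat u,\hat v)=\hat K(x,y)F_n(\hat s,\hat t).$$
By (F1), the value of $F_n-C$ at each random point may be replaced by its value at the limit point, with error $o_P(n^{-1/2})$. The Jacobian of the limiting equations in $(u,v,K)$ is triangular and nonsingular. The implicit function theorem and (8) give
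$$\sqrt n(\hat K-K_{s,t})(x,y)=\mathbb G_n\psi-\nabla K_{s,t}(x,y)\cdot(\mathbb G_nB_1,\mathbb G_nB_2)+o_P(1),$$
where $\psi$ is a linear combination of
$$1_{[0,u]\times[0,t]}-x1_Q,\qquad 1_{[0,s]\times[0,v]}-y1_Q,\qquad 1_{[0,u]\times[0,v]}-K_{s,t}(x,y)1_Q .$$

This proves joint normality. Since $\psi$ is centered and vanishes off $Q$, it is uncorrelated with $\phi$. The limiting covariance is thus $-b\cdot\nabla K_{s,t}(x,y)$, where $b_j=\operatorname{Cov}(B_j,\phi)$. Explicitly,
$$b_1=(1-s)(C-sC_1)-C_2(C-st),\qquad b_2=(1-t)(C-tC_2)-C_1(C-st). \tag{12}$$

Let $\zeta$ equal $(-1)^{i+j}/p_{ij}$ on $\{B_1=i,B_2=j\}$. It is orthogonal to $1$, $B_1$ and $B_2$. From (2), $\omega_s=HC_1-1/p_{10}-1/p_{00}$, and similarly for $\omega_t$. Checking the four cells gives
$$H\phi=\zeta-\omega_sB_1-\omega_tB_2-1/p_{00}.$$
Hence $Hb=-\Sigma\nabla\omega$, which proves (6). ∎

**Proof of Theorem 4(b).** For a Clayton copula $\nabla K_{s,t}=0$, and for a Plackett copula $\nabla\omega=0$. This proves sufficiency.

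Conversely, assume that $b\cdot\nabla K_{s,t}(x,y)=0$ for all $s,t,x,y$. The matrix $\Sigma$ is invertible, so $b\equiv0$ exactly when $C$ is Plackett. Suppose that $C$ is not Clayton and that $b\not\equiv0$. We derive a contradiction.

*Step 1: $C$ has a symmetry, unique up to scale.* Call a triple $(\xi,\eta,\lambda)$ a symmetry if $\xi,\eta$ are analytic on $(0,1)$, $\lambda$ is a constant, and
$$\xi(u)C_1(u,v)+\eta(v)C_2(u,v)=\lambda C(u,v)\qquad\text{on }(0,1)^2. \tag{13}$$
Fix $(s,t)$, and evaluate $b$ and $\lambda=b\cdot\nabla\log C$ there. Put
$$\xi(u)=\frac{\lambda C(u,t)-b_2C_2(u,t)}{C_1(u,t)},\qquad \eta(v)=\frac{\lambda C(s,v)-b_1C_1(s,v)}{C_2(s,v)} .$$
Differentiate (3) in $(s,t)$ along $b$, holding $(u,v)$ fixed. The term $b\cdot\nabla K_{s,t}$ vanishes, and what remains is (13) for $u<s$, $v<t$. Analyticity extends it to $(0,1)^2$. Also $(\xi(s),\eta(t))=b(s,t)$. So at every point, $b$ is the value of some symmetry.

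A symmetry is determined by its value at one point. Indeed, if $\xi(s)=\eta(t)=0$, then (13) gives first $\lambda=0$ and then $\xi\equiv\eta\equiv0$. The space of symmetries therefore has dimension at most two.

The local flow of a symmetry acts on each coordinate separately and multiplies $C$ by a constant. It thus preserves the cross-ratio $\rho=Cc/(C_1C_2)$ of Clayton (1978) and Oakes (1989), so that
$$\xi\,\partial_u\rho+\eta\,\partial_v\rho=0. \tag{14}$$
If the dimension were two, $\rho$ would be a constant $1+\theta$. Then $\partial_u\partial_vC^{-\theta}=0$, with $\log C$ in place of $C^{-\theta}$ if $\theta=0$. The uniform margins would give $C^{-\theta}=u^{-\theta}+v^{-\theta}-1$, or $C=uv$. A negative $\theta$ is impossible near the origin, so $C$ would be Clayton.

The dimension is therefore one. Fix a nonzero symmetry. Since $b$ is everywhere a multiple of its value,
$$\eta(t)\,b_1(s,t)=\xi(s)\,b_2(s,t)\qquad\text{on }(0,1)^2. \tag{15}$$

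*Step 2: the edges of the square.* Put $G(t)=\lambda t-\eta(t)$ and $\tilde G(s)=\lambda s-\xi(s)$. By (13) and regularity,
$$G(t)=\lim_{s\uparrow1}\xi(s)C_1(s,t),\qquad \tilde G(s)=\lim_{t\uparrow1}\eta(t)C_2(s,t). \tag{16}$$
If $G\not\equiv0$, then $\xi$ has constant sign near $1$ and is bounded away from zero there, because $0<C_1\le1$. So $G$ is monotone in every case, and the same holds for $\tilde G$. The limits $\alpha=\xi(1-)$ and $\beta=\eta(1-)$ therefore exist in $[-\infty,\infty]$.

If $G$ and $\tilde G$ both vanished identically, (13) would make $C$ homogeneous of degree one. Then $C(t,t)=t$, contrary to $c>0$. After exchanging coordinates and changing the sign of the symmetry if necessary, we may assume that $G\not\equiv0$ and $\alpha>0$. The function $G$ is analytic, nonnegative and nondecreasing, so $G>0$ on $(0,1)$.

Let $\Psi_\epsilon$ be the local flow of $\eta$, and put
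$$x=1-s,\qquad \epsilon=\int_s^1\frac{du}{\xi(u)}=O(x),\qquad \nu=\frac{x}{\xi(s)\epsilon}=\frac{d\log\epsilon}{d\log x}.$$
Follow the flow of $(\xi,\eta)$ from $(s,t)$ to the right edge, where $C(1,v)=v$. Near each point of $\{1\}\times(0,1)$ this gives
$$C(s,t)=e^{-\lambda\epsilon}\,\Psi_\epsilon(t). \tag{17}$$
The right side is analytic in $(\epsilon,t)$. For fixed $t$, therefore,
$$C=t-\epsilon G+O(\epsilon^2),\qquad C_2=1-\epsilon G'+O(\epsilon^2),\qquad C_1=\{G+O(\epsilon)\}/\xi .$$
Substitute these in (12). Up to errors $O(x(1+\nu))$,
$$b_1/\epsilon=(1-\nu)G,\qquad b_2/\epsilon=(1-t)(tG'-G)-\nu tG+G^2/\xi .$$
As $s\uparrow1$, equation (15) becomes
$$(1-t)(tG'-G)-\nu tG+\frac{G^2-(1-\nu)\eta G}{\xi}=o(1+\nu). \tag{18}$$

Suppose that $\alpha=\infty$. Then (18) shows that $\nu$ has a finite limit $\nu_0$ and that $G'/G=1/t+\nu_0/(1-t)$. Since $\epsilon=O(x)$, we have $\nu_0\ge1$. Thus $G$ is a positive multiple of $t(1-t)^{-\nu_0}$, and $|\eta(t)|$ is asymptotic to a multiple of $(1-t)^{-\nu_0}$.

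In this case $|\beta|=\infty$ and $\tilde G\not\equiv0$, so the same argument applies with the coordinates exchanged. It produces an exponent $\tilde\nu_0$ such that $|\xi(s)|$ is asymptotic to a multiple of $(1-s)^{-\tilde\nu_0}$. Inserting these two asymptotic forms in the definitions of $\nu$ and its counterpart gives both $\nu_0=\tilde\nu_0+1$ and $\tilde\nu_0=\nu_0+1$, which is impossible.

Hence $\alpha$ is finite, and $\nu\to1$. Put $g=G/\alpha=C_1(1-,\cdot)$, which takes values in $(0,1]$. Equation (18) reduces to $t(1-t)g'=g(1-g)$. For some $\kappa\ge0$, therefore,
$$g(t)=\frac t{t+\kappa(1-t)},\qquad \eta(t)=\lambda t-\alpha g(t),\qquad \beta=\lambda-\alpha. \tag{19}$$
If $\kappa=0$, then (17) gives $C_2=1$ on an open set, contrary to $c>0$. If $\kappa=1$, then (17) and analyticity show that $C/t$ does not depend on $t$. This gives $C=st$, which was excluded. So $\kappa\notin\{0,1\}$.

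*Step 3: the case $\beta=0$.* By (16), $\tilde G\equiv0$. Rescale the symmetry so that $\lambda=\alpha=1$. Then
$$\xi(s)=s,\qquad \epsilon=-\log s,\qquad \eta(t)=\frac{(\kappa-1)t(1-t)}{t+\kappa(1-t)} .$$
Along the flow of $\eta$, the function $\log\{t^\kappa/(1-t)\}$ changes at the constant rate $\kappa-1$. With $f=C/t$, equation (17) is therefore equivalent to
$$s=tf+(1-t)f^\kappa .$$
This gives $f_t=-(f-f^\kappa)f_s$ and $f-s=(1-t)(f-f^\kappa)$. By (12),
$$b_2=-t^2\{(1-t)f_t+(f-s)f_s\}=0 .$$
Since $\eta\neq0$ on $(0,1)$, (15) gives $b_1=0$ as well. So $b$ vanishes on an open set, and hence everywhere. This is a contradiction.

*Step 4: the case $\beta\ne0$.* Now $\tilde G(1-)=\lambda-\alpha\neq0$. Step 2 with the coordinates exchanged gives
$$\xi(s)=\lambda s-\frac{\beta s}{s+\tilde\kappa(1-s)}\qquad\text{for some }\tilde\kappa>0.$$
Both $\xi$ and $\eta$ thus extend analytically through $1$, with $\xi(1)\ne0$. The right side of (17) is then analytic near $(1,1)$. It agrees with $C$ near the right edge, and hence on a connected square $(1-\varepsilon,1)^2$. So $C$ extends analytically through the corner.

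On the two edges the cross-ratio is
$$\rho(1,t)=\frac{tg'(t)}{g(t)}=\frac{\kappa}{t+\kappa(1-t)},\qquad \rho(s,1)=\frac{\tilde\kappa}{s+\tilde\kappa(1-s)} .$$
Thus $\kappa=\tilde\kappa=c(1,1)$. At the corner, (14) reads $(\alpha+\beta)\kappa(\kappa-1)=0$, so $\alpha=-\beta$.

Put $x=1-s$ and $y=1-t$. The analytic function $1-s-t+C$ vanishes on both axes. It therefore equals $xyA(x,y)$, with $A$ analytic and $A(0,0)=\kappa>0$. It follows that
$$\omega=\log\frac{CA}{(1-xA)(1-yA)}$$
is analytic at the corner.

Equation (15) says that $(\eta,-\xi)\,\Sigma\,\nabla\omega=0$. At the corner $(\eta,-\xi)=(\beta,\beta)$, and $\Sigma=\operatorname{diag}(x,y)+O(x^2+y^2)$. Hence
$$\{x+O(x^2+y^2)\}\,\omega_x+\{y+O(x^2+y^2)\}\,\omega_y=0 .$$
Since $b\not\equiv0$, the function $\omega$ is not constant. Let $\omega^{[j]}$ be its first nonzero homogeneous Taylor term of degree $j\ge1$. By Euler's identity, the terms of degree $j$ in the last equation give $j\,\omega^{[j]}=0$. This final contradiction proves the theorem. ∎
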